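# Limits of spectral alignment for Matérn kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_s$ and $A_t$ be Matérn kernel matrices of Sobolev orders $d/2<s<t$ and equal length scale. We take quasi-uniform points with small separation distance $q$ in a bounded Lipschitz domain. Wenzel and Iske proved that preconditioning $A_t$ by $A_s$ gives a condition number $O(q^{-2(t-s)})$.

We determine how far this improves if the eigenvalues of $A_s$ may be changed freely while its eigenvectors are kept. The best condition number has exact order $1$, $\log^2(1/q)$ or $q^{1-2(t-s)}$, according to whether $t-s$ is below, equal to or above $1/2$. Apart from one borderline case, we also find the sharp off-diagonal decay exponents for the overlaps between the eigenspaces of the two matrices. One of these exponents can jump when $t-s$ is an integer.

## 1 Introduction

The smoothness of a kernel governs both the accuracy and the stability of kernel approximation. Its effect on the eigenvalues of the kernel matrix is well understood, but much less is known about the eigenvectors.

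Let $A_s,A_t$ be the matrices of two Matérn kernels of Sobolev orders $d/2<s<t$ on a set $X$ with separation distance $q$ in a bounded domain. Wenzel and Iske [15] proved that

$$A_t\preceq A_s\preceq Cq^{-2(t-s)}A_t \tag{1}$$

in the Loewner order, and hence that $\operatorname{cond}(A_s^{-1/2}A_tA_s^{-1/2})\le Cq^{-2(t-s)}$. They observed numerically that the inner products between the two eigenbases concentrate near the diagonal, and called this spectral alignment. They also noted that (1) alone need not make eigenvectors similar.

For quasi-uniform points, the factor in (1) is already forced by the ratio of the smallest eigenvalues. To isolate the eigenvectors, we allow the spectrum to be modified, as in [5], and consider

$$\mathcal K_X:=\inf\{\operatorname{cond}(W^{-1/2}A_tW^{-1/2}):\ W=W^\top\succ0,\ WA_s=A_sW\}. \tag{2}$$

Thus $\mathcal K_X=1$ if the matrices share an eigenbasis, as they do for a regular grid on a torus.

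We determine the order of $\mathcal K_X$ for every sufficiently dense quasi-uniform set in a bounded Lipschitz domain. It stays bounded precisely when $t-s<1/2$. For $t-s>1/2$, the bound from (1) improves by exactly one power of $q$. The result rests on sharp estimates for the angles between eigenspaces, which turn out to be different on the two sides of the diagonal.

The obstruction comes from the boundary, and the closest earlier results on this effect concern approximation orders. Johnson [7] showed that surface splines of integer order $m$ have $L_2$ order $m+1/2$ on smooth domains. Karvonen, Santin and Wenzel [8] relate superconvergence to Mercer power spaces and boundary conditions, and Wenzel [14] proves inverse statements. These works do not compare the eigenvectors of two kernel matrices.

Our upper bounds use the translation method of Nirenberg and Savaré [11], which Borthagaray and Nochetto [3] applied to fractional operators, and Schaback's doubling argument [12]. Our lower bounds adapt the idea behind Rellich–Pohozaev identities [6, 9], in a form that needs no boundary traces.

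Section 2 fixes the setting. Section 3 proves two-sided estimates for minimal-norm extensions, and Section 4 derives the alignment results. Section 5 concludes. Two constructions are deferred to the appendix.

## 2 Background

### 2.1 Matérn kernels and point sets

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $d/2<s<t$ be real. Put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The real Sobolev space $H^a=H^a(\mathbb R^d)$ has norm $\|f\|_a=\|\langle\omega\rangle^a\hat f\|_{L_2}$ and inner product $\langle\cdot,\cdot\rangle_a$, with the unitary Fourier transform. We write $\|f\|_\Omega$ for the $L_2(\Omega)$ norm. The Fourier truncations to $\langle\omega\rangle\le R$ and $\langle\omega\rangle>R$ are denoted by $f^{\le R}$ and $f^{>R}$.

For $r>d/2$, the Matérn function $\Phi_r$ is the convolution kernel of $(1-\Delta)^{-r}$. Its translates reproduce $H^r$. In the notation of [15], $t=\tau$ and $s=\sigma\tau$.

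**Assumption 2.1.** The set $X=\{x_1,\dots,x_N\}\subset\Omega$ has separation distance $q=\min_{i\ne j}|x_i-x_j|\le q_0$ and fill distance $\sup_{x\in\Omega}\operatorname{dist}(x,X)\le\rho q$. Here $\rho$ is fixed, and $q_0=q_0(s,t,\Omega,\rho)$ is sufficiently small.

This assumption holds throughout and implies $N\asymp q^{-d}$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $s,t,\Omega,\rho$ and on the displayed smoothness indices, but not on $X$.

For $v,w\in\mathbb R^N$ set

$$(v,w)_X=\frac1N\sum_iv_iw_i,\qquad \mu_v=\frac1N\sum_iv_i\delta_{x_i},\qquad A_r=\frac1N\big(\Phi_r(x_i-x_j)\big)_{i,j}.$$

The factor $1/N$ changes neither eigenvectors nor condition numbers. A function that appears in $\|\cdot\|_X$, or is acted on by a matrix, stands for its restriction to $X$. Then

$$A_rv=(\Phi_r*\mu_v)|_X,\qquad (A_rv,w)_X=\langle\mu_v,\mu_w\rangle_{-r},\qquad (f,v)_X=\langle f,\Phi_r*\mu_v\rangle_r.$$

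We use four known facts, in which $r>d/2$.

**(F1) Extension** [13, Chapter VI]. There is a linear operator $E$ such that $Ef$ depends only on $f|_\Omega$, equals $f$ on $\Omega$, and satisfies $\|Ef\|_k\lesssim\|f\|_{W_2^k(\Omega)}$ for all $k\in\mathbb N_0$. By interpolation, $\|Ef\|_a\lesssim\|f\|_a$ for all $a\ge0$.

**(F2) Sampling.** For $f\in H^r$,

$$\|f\|_X\lesssim\|f\|_\Omega+q^r\|f\|_r,\qquad \|f\|_\Omega\lesssim\|f\|_X+q^r\|f\|_r. \tag{3}$$

The first inequality is the scaled Sobolev embedding applied to $Ef$. The second is [1, Theorem 4.1].

**(F3) Stability** [15]. We have $\lambda_{\min}(A_r)\gtrsim q^{2r}$, and (1) holds for any two orders above $d/2$.

**(F4) Mercer eigenvalues** (see [10] and [8, Eq. (8)]). The $j$-th singular value of the restriction $H^r\to L_2(\Omega)$ is $\asymp j^{-r/d}$.

### 2.2 Spectral projectors

Put $D_r=A_r^{-1/(2r)}$. By (F3) its spectrum lies in an interval $[c,C/q]$. Let $P_r(\Lambda)$ be its spectral projector for $(0,\Lambda]$, and let $Q_r(\Lambda)=I-P_r(\Lambda)$. In particular, $Q_r(\Lambda)\ne0$ implies $\Lambda\lesssim1/q$.

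The interpolant $I_rv=\Phi_r*\mu_{A_r^{-1}v}$ has minimal norm, so

$$\|I_rv\|_r=\|D_r^rv\|_X\le\|f\|_r\qquad\text{whenever } f|_X=v. \tag{4}$$

For $R\lesssim1/q$, (3) and duality give

$$\|f^{>R}\|_X\lesssim R^{-r}\|f\|_r,\qquad \|\mu_v^{>R}\|_{-r}\lesssim R^{-r}\|v\|_X. \tag{5}$$

**Lemma 2.2.** Let $r\in\{s,t\}$.

(a) We have $A_r^2\preceq CA_{2r}$.

(b) There is a linear map $L_r$ with $(L_rv)|_X=v$ and $\|L_rv\|_a\lesssim\|D_r^av\|_X$ for $0\le a\le2r$.

(c) The $j$-th smallest eigenvalue of $D_r$ is $\asymp j^{1/d}$ for $1\le j\le N$.

*Proof.* (a) By (3), and by (1) for the orders $r$ and $2r$,

$$\|A_rv\|_X\lesssim\|\mu_v\|_{-2r}+q^r\|\mu_v\|_{-r}\lesssim\|\mu_v\|_{-2r}.$$

(b) Inverting (a) gives $\|I_{2r}v\|_{2r}\lesssim\|D_r^{2r}v\|_X\lesssim q^{-2r}\|v\|_X$. Hence $\|I_{2r}v\|_\Omega\lesssim\|v\|_X$ by (3). So $L_r=EI_{2r}$ satisfies the claim for $a=0$ and $a=2r$. Interpolation gives the other values.

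(c) The singular values of the restriction $H^r\to(\mathbb R^N,\|\cdot\|_X)$ are the eigenvalues $\sigma_1\ge\dots\ge\sigma_N$ of $D_r^{-r}$. By (3), (F4) and the min-max principle, $\sigma_j\lesssim j^{-r/d}+q^r$ and $j^{-r/d}\lesssim\sigma_j+q^r$. Finally, $q^r\lesssim j^{-r/d}$ since $j\le N$, and $q^r\lesssim\sigma_j$ by (F3). ∎

**Lemma 2.3.** Let $r\in\{s,t\}$, $w\in\operatorname{ran}Q_r(\Lambda)$ and $u=\Phi_r*\mu_w$. Then

$$\|u\|_r\le\Lambda^{-r}\|w\|_X,\qquad \|u\|_\Omega\lesssim\Lambda^{-2r}\|w\|_X.$$

Moreover, $\|Q_r(\Lambda)(\Phi_r*\nu)\|_X\lesssim\Lambda^{-2r}\|\nu\|_0$ for $\nu\in C_c^\infty(\Omega)$.

*Proof.* The first bound follows from $\|u\|_r^2=(A_rw,w)_X$. The second follows from (3), since $\|u\|_X=\|A_rw\|_X\le\Lambda^{-2r}\|w\|_X$. For the last, use $(\Phi_r*\nu,w)_X=\int_\Omega\nu u$. ∎

## 3 Estimates on minimal extensions

Fix $r\in\{s,t\}$, and note that $r>1/2$. Let $Z_r=\{z\in H^r:z|_\Omega=0\}$, and let $\Pi=\Pi_r$ be the orthogonal projector of $H^r$ onto $Z_r^\perp$. Then $\Pi f$ is the minimal-norm extension of $f|_\Omega$. We repeatedly use that $\langle\Pi f,w\rangle_r$ depends only on $w|_\Omega$.

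Let $f_{[j]}$ be the Fourier truncation to $2^j\le\langle\omega\rangle<2^{j+1}$. The Besov norm $[f]_r=\sum_{j\ge0}2^{j/2}\|f_{[j]}\|_r$ has order $r+1/2$. Splitting the sum at $2^j=M$ shows that, for $a>r+1/2$,

$$\|f\|_0\lesssim1\ \text{ and }\ \|f\|_a\lesssim M^a\quad\Longrightarrow\quad[f]_r\lesssim M^{r+1/2}. \tag{6}$$

### 3.1 A gain of half a derivative

**Theorem 3.1.** For all $R,\Lambda>0$ and $a>r+1/2$,

$$\|(\Pi f)^{>R}\|_r\lesssim R^{-1/2}[f]_r,\qquad \|(\Pi f)^{\le R}\|_a\lesssim R^{a-r-1/2}[f]_r, \tag{7}$$

$$\|Q_r(\Lambda)f\|_X\lesssim\Lambda^{-r-1/2}[f]_r,\qquad \|\Pi f-I_rf\|_r\lesssim q^{1/2}[f]_r. \tag{8}$$

*Proof.* By summing over the pieces $f_{[j]}$, it suffices to prove the first bound in (7) with $F=(\|f\|_r\|f\|_{r+1})^{1/2}$ in place of $[f]_r$. We may assume that $R$ is large.

Put $g=f-\Pi f\in Z_r$. Choose a finite smooth partition of unity on $\mathbb R^d$, with bounded derivatives, whose members are supported either in a small Lipschitz chart or away from $\partial\Omega$. For each member $\phi$ there is an open cone such that $(\phi g)(\cdot+y)\in Z_r$ for all short vectors $y$ in it.

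For such $y$ let $z=\phi g-(\phi g)(\cdot+y)$. Translations are isometries of $H^r$, and $\phi z\in Z_r$. Therefore

$$\tfrac12\|z\|_r^2=\langle\phi g,z\rangle_r=\langle f,\phi z\rangle_r+\big\langle[(1-\Delta)^r,\phi]g,z\big\rangle_0.$$

The commutator is a pseudodifferential operator of order $2r-1$, so it maps $H^r$ to $H^{1-r}$. Since $\|z\|_{r-1}\le|y|\|\phi g\|_r$ and $\|g\|_r\le\|f\|_r$, we get

$$\|z\|_r^2\lesssim\|f\|_{r+1}\|z\|_{r-1}\lesssim|y|F^2.$$

Every short vector is a difference of two cone vectors of comparable length, so $\|z\|_r^2\lesssim|y|F^2$ holds for all short $y$. The average of $|1-e^{i\omega\cdot y}|^2$ over $|y|\le1/R$ is bounded below for $\langle\omega\rangle>R$. Thus $\|(\phi g)^{>R}\|_r\lesssim R^{-1/2}F$. Summing over $\phi$ and using $\|f^{>R}\|_r\le R^{-1/2}F$ proves the first bound in (7). The second follows by dyadic summation.

Next let $u\in H^r$. Replace $u$ by $Eu$, split $\Pi f$ at $R$, and apply (7) with $a=2r$. This gives

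$$|\langle\Pi f,u\rangle_r|\lesssim[f]_r\big(R^{-1/2}\|u\|_r+R^{r-1/2}\|u\|_\Omega\big). \tag{9}$$

For $w=Q_r(\Lambda)f$ and $u=\Phi_r*\mu_w$, the left side is $\|w\|_X^2$. Lemma 2.3 with $R=\Lambda$ then gives the first bound in (8).

The function $u=\Pi f-I_rf$ vanishes on $X$. Hence $\langle\Pi f,u\rangle_r=\|u\|_r^2$, and $\|u\|_\Omega\lesssim q^r\|u\|_r$ by (3). Taking $R=1/q$ in (9) gives the second bound. ∎

### 3.2 A matching lower bound

For a unit vector $e$ and $f,g\in H^{r+1}$, define

$$\beta_{r,e}(f,g)=\langle\Pi f,\partial_eg\rangle_r+\langle\Pi g,\partial_ef\rangle_r.$$

Without a boundary this form would vanish, because $\partial_e$ is skew-adjoint. We show that a nonzero value forces a matching lower bound at every scale in the range below.

**Theorem 3.2.** For each $\delta>0$ there is $c_\delta>0$ with the following property. Suppose that $M\ge1$ and

$$[f]_r,[g]_r\le1,\qquad \|f\|_{r+1},\|g\|_{r+1}\le M^{1/2},\qquad |\beta_{r,e}(f,g)|\ge\delta.$$

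Then

$$\|(\Pi f)^{>R}\|_r\ge c_\delta R^{-1/2}\quad(R\ge M),\qquad \|Q_r(\Lambda)f\|_X\ge c_\delta\Lambda^{-r-1/2}\quad(M\le\Lambda\le c_\delta/q).$$

*Proof.* Put $u=\Pi f$, $\tilde u=\Pi g$ and $\eta=R^{1/2}\|u^{>R}\|_r$. For $K\ge1$ let $S=KR$ and

$$w=\partial_eE(f-u^{\le S})=\partial_eE(u^{>S}).$$

By (7), these two expressions give

$$\|w\|_r\lesssim S^{1/2},\qquad \|w\|_{r-1}\lesssim\|u^{>S}\|_r\lesssim S^{-1/2}.$$

Define $\tilde w$ from $g$ in the same way. On $\Omega$ we have $\partial_ef=\partial_eu^{\le S}+w$ and $\partial_eg=\partial_e\tilde u^{\le S}+\tilde w$. The terms $\langle u,\partial_e\tilde u^{\le S}\rangle_r$ and $\langle\tilde u,\partial_eu^{\le S}\rangle_r$ cancel by skew-adjointness. Hence

$$\beta_{r,e}(f,g)=\langle u,\tilde w\rangle_r+\langle\tilde u,w\rangle_r.$$

Split $u$ at $R$ and $\tilde u$ at $K^2R$. Using (7) and $\|u^{>S}\|_r\le\eta R^{-1/2}$, we obtain

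$$|\langle u,\tilde w\rangle_r|\le\|u^{\le R}\|_{r+1}\|\tilde w\|_{r-1}+\|u^{>R}\|_r\|\tilde w\|_r\lesssim K^{-1/2}+K^{1/2}\eta,$$

$$|\langle\tilde u,w\rangle_r|\le\|\tilde u^{\le K^2R}\|_{r+1}\|w\|_{r-1}+\|\tilde u^{>K^2R}\|_r\|w\|_r\lesssim K\eta+K^{-1/2}.$$

Thus $\delta\lesssim K^{-1/2}+K\eta$. Choosing $K$ large in terms of $\delta$ gives $\eta\ge\eta_0(\delta)>0$, which is the first claim.

For the second claim, take a new $K\ge1$, assume $K^2\Lambda\le1/q$, and write

$$u=(u-I_rf)+I_rP_r(\Lambda)f+I_rQ_r(\Lambda)f.$$

By (8), the first term has $H^r$ norm $\lesssim K^{-1}\Lambda^{-1/2}$.

The second term is $\Phi_r*\mu_\alpha$ with $\alpha=D_r^{2r}P_r(\Lambda)f$. Dyadic summation of (8) gives $\|\alpha\|_X\lesssim\Lambda^{r-1/2}$. By (5), its part above frequency $K\Lambda$ has $H^r$ norm $\lesssim K^{-r}\Lambda^{-1/2}$.

For the third term, use (4), split the spectrum at $K^2\Lambda$, and sum (8) dyadically:

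$$\|I_rQ_r(\Lambda)f\|_r\le(K^2\Lambda)^r\|Q_r(\Lambda)f\|_X+CK^{-1}\Lambda^{-1/2}.$$

The first claim with $R=K\Lambda$ now yields

$$\eta_0K^{-1/2}\le C(K^{-1}+K^{-r})+K^{2r}\Lambda^{r+1/2}\|Q_r(\Lambda)f\|_X.$$

Since $r>1/2$, a large fixed $K$ finishes the proof. ∎

### 3.3 Test functions

**Lemma 3.3.** In each of the following cases there are a function $f$ and a unit vector $e$ such that, uniformly in $\kappa$,

$$\|f\|_a\lesssim\kappa^a\quad(a\ge0),\qquad |\beta_{r,e}(f,f)|\gtrsim\kappa^{2r+1}.$$

(a) $r=s$ and $\kappa\ge1$.

(b) $r=t$, $t-s\notin\mathbb N$ and $\kappa$ is sufficiently large. Here one can take $f=\Phi_s*\nu$ with $\nu\in C_c^\infty(\Omega)$.

*Proof.* For (a), let $\varphi(x)=\exp(\kappa x_1)$ and $f=E\varphi/\|\varphi\|_\Omega$. Then $\|f\|_a\lesssim\kappa^a$ by (F1) and interpolation. For an integer $k>s$,

$$\kappa^{2k}=\|\partial_1^kf\|_\Omega^2\le\|f\|_k^2\le\|f\|_s\|f\|_{2k-s},$$

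so $\|f\|_s\gtrsim\kappa^s$. Since $f=E\Pi f$, also $\|\Pi f\|_s\gtrsim\kappa^s$. Finally, $\partial_1f=\kappa f$ on $\Omega$ gives $\beta_{s,e_1}(f,f)=2\kappa\|\Pi f\|_s^2$.

Part (b) is proved in Appendix A. ∎

By (6), Theorem 3.2 applies to $f/(C\kappa^{r+1/2})$ with $M=\kappa$. These functions therefore satisfy

$$\|Q_r(\Lambda)f\|_X\gtrsim(\kappa/\Lambda)^{r+1/2}\qquad(\kappa\le\Lambda\le c/q). \tag{10}$$

## 4 Sharp alignment estimates

### 4.1 Angles between eigenspaces

Let $v_1^r,\dots,v_N^r$ be any orthonormal eigenbasis of $A_r$, ordered by decreasing eigenvalue. For $1\le m\le n<N$ put

$$\theta_{t\to s}(m,n)=\Big\|\big((v_i^t,v_j^s)_X\big)_{i\le m,\ j>n}\Big\|_2,$$

and define $\theta_{s\to t}$ by exchanging $s$ and $t$. These are the spectral norms of the two corner blocks of the overlap matrix. Equivalently, $\theta_{t\to s}(m,n)$ is the sine of the largest angle that a vector in the leading $m$-dimensional eigenspace of $A_t$ makes with the leading $n$-dimensional eigenspace of $A_s$.

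**Theorem 4.1.** Under Assumption 2.1 there are constants $m_0$ and $c>0$ such that the following holds. All upper bounds are valid for $1\le m\le n<N$.

(i) For $m_0\le m\le n\le cN$,
$$\theta_{t\to s}(m,n)\asymp(m/n)^{(s+1/2)/d}.$$

(ii) If $t-s\notin\mathbb N$ and $t+1/2<2s$, then in the same range
$$\theta_{s\to t}(m,n)\asymp(m/n)^{(t+1/2)/d}.$$

(iii) If $t-s\in\mathbb N$ or $t+1/2>2s$, then
$$\theta_{s\to t}(m,n)\lesssim(m/n)^{2s/d}.$$
For all $m_0\le m\le n$, the reverse inequality holds for some $X$ that satisfies Assumption 2.1 with $\rho$ depending only on $\Omega$.

*Proof.* For $\{r,r'\}=\{s,t\}$ put $\Theta_{r'\to r}(M,\Lambda)=\|Q_r(\Lambda)P_{r'}(M)\|$. By Lemma 2.2(c),

$$\Theta_{r'\to r}(m^{1/d}/C,\,Cn^{1/d})\le\theta_{r'\to r}(m,n)\le\Theta_{r'\to r}(Cm^{1/d},\,n^{1/d}/C).$$

It is therefore enough to estimate $\Theta$.

*Upper bounds.* Let $v\in\operatorname{ran}P_{r'}(M)$ be a unit vector and let $f=L_{r'}v$. Then $\|f\|_a\lesssim M^a$ for $0\le a\le2r'$. By (6) and (8), for all $M,\Lambda>0$,

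$$\Theta_{r'\to r}(M,\Lambda)\lesssim(M/\Lambda)^{r+1/2}\qquad\text{if }r+1/2<2r'. \tag{11}$$

This covers (i) and (ii).

For $d/2<a<t+1/2$ we have $[f^{\le\Lambda}]_t\lesssim\Lambda^{t+1/2-a}\|f\|_a$. Applying (8) to $f^{\le\Lambda}$ and (5) to $f^{>\Lambda}$ gives

$$\Theta_{s\to t}(M,\Lambda)\lesssim(M/\Lambda)^a\qquad\text{if }d/2<a<t+1/2\text{ and }a\le2s. \tag{12}$$

This covers (iii) when $t+1/2>2s$.

Now let $k=t-s\in\mathbb N$. Take a unit vector $w\in\operatorname{ran}Q_t(\Lambda)$ and put $u=\Phi_t*\mu_w$. Lemma 2.3 gives

$$\|u^{\le\Lambda}\|_\Omega\le\|u\|_\Omega+\Lambda^{-t}\|u\|_t\lesssim\Lambda^{-2t},\qquad \|u^{\le\Lambda}\|_{2t}\le1.$$

Thus $U=E(u^{\le\Lambda})$ satisfies $\|U\|_a\lesssim\Lambda^{a-2t}$ for $0\le a\le2t$.

Let $g=\Phi_s*\mu_w=(1-\Delta)^ku$. The operator $(1-\Delta)^k$ is local, so $g^{\le\Lambda}=(1-\Delta)^kU$ on $\Omega$. By (3) and (5),

$$\|g^{\le\Lambda}\|_X\lesssim\|U\|_{2k}+q^{2s}\|U\|_{2t}\lesssim\Lambda^{-2s},\qquad \|g^{>\Lambda}\|_X\lesssim\Lambda^{-s}\|\mu_w^{>\Lambda}\|_{-s}\lesssim\Lambda^{-2s}.$$

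Hence $\|P_s(M)w\|_X\le M^{2s}\|A_sw\|_X\lesssim(M/\Lambda)^{2s}$. Taking adjoints completes the upper bound in (iii).

*Lower bounds in (i) and (ii).* Let $(r,r')=(s,t)$ in case (i), and $(r,r')=(t,s)$ in case (ii). Let $M\le\Lambda\le c/q$, and take $f$ from Lemma 3.3 with $\kappa=M/K$. Here $K$ is fixed below and $M$ is large in terms of $K$.

There is an exponent $p>r+1/2$ such that

$$\|Q_{r'}(R)f\|_X\lesssim(\kappa/R)^p\qquad(R>0).$$

Indeed, in case (i) we take $p=t+1/2$ by (6) and (8). In case (ii) we take $p=2s$ by Lemma 2.3, since $\|\nu\|_0=\|f\|_{2s}$.

Decompose $Q_{r'}(M)f$ dyadically and use (11):

$$\|Q_r(\Lambda)Q_{r'}(M)f\|_X\lesssim\sum_{j\ge0}\Big(\frac{2^jM}{\Lambda}\Big)^{r+1/2}\Big(\frac{\kappa}{2^jM}\Big)^p\lesssim K^{r+1/2-p}\Big(\frac\kappa\Lambda\Big)^{r+1/2}.$$

For a large fixed $K$, this is at most half of the lower bound (10). Therefore

$$\|Q_r(\Lambda)P_{r'}(M)f\|_X\gtrsim(M/\Lambda)^{r+1/2}.$$

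Since $\|f\|_X\lesssim1$ by (3), the claim follows.

The point sets for (iii) are constructed in Appendix B. ∎

The theorem leaves out $\theta_{s\to t}$ in the borderline case $t+1/2=2s$ with $t-s\notin\mathbb N$. There we only claim (12), which gives every exponent below $2s/d$.

**Example 4.2.** Let $d=1$ and $s=2$, so that $\Phi_s$ is proportional to $(1+|x|)e^{-|x|}$. For $2<t<7/2$ with $t\ne3$, the sharp exponent of $\theta_{s\to t}$ is $t+1/2$. At $t=3$, the quadratic Matérn kernel, it is $4$. The exponent is thus discontinuous in $t$.

### 4.2 Optimal condition numbers

The next result has no excluded pair of orders.

**Theorem 4.3 (Main result).** Let $\Omega$ be a bounded Lipschitz domain and let $d/2<s<t$. For every $X$ satisfying Assumption 2.1, the quantity (2) obeys

$$\mathcal K_X\asymp\begin{cases}1,&t-s<1/2,\\ \log^2(1/q),&t-s=1/2,\\ q^{1-2(t-s)},&t-s>1/2.\end{cases}$$

This order is attained by $W=A_s^{a/s}$, where $a=t$ in the first two cases and $a$ is any fixed number in $(s+1/2,\min\{2s,t\})$ in the third.

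*Proof. Upper bounds.* Let $S_k^r=P_r(2^{k+1})-P_r(2^k)$ for $k\in\mathbb Z$. These projectors vanish unless $1\lesssim2^k\lesssim1/q$. By (11) and (12), for every $\gamma$ with $s+1/2<\gamma<\min\{2s,t+1/2\}$,

$$\|S_k^sS_j^t\|\lesssim\min\{1,\ 2^{-(k-j)(s+1/2)},\ 2^{-(j-k)\gamma}\}. \tag{13}$$

The norm of a block matrix is at most the norm of the matrix of its block norms. Schur's test therefore gives

$$\|D_s^aD_t^{-a}\|\lesssim1\quad(0<a<s+\tfrac12),\qquad \|D_t^aD_s^{-a}\|\lesssim1\quad(0<a<\min\{2s,t+\tfrac12\}). \tag{14}$$

For $W=A_s^{a/s}=D_s^{-2a}$, the condition number in (2) equals $\|D_s^aD_t^{-t}\|^2\,\|D_t^tD_s^{-a}\|^2$.

If $a=t<s+1/2$, both factors are bounded by (14).

If $a=t=s+1/2$, the second factor is still bounded. The matrix $D_s^tD_t^{-t}$ has $O(\log(1/q))$ block rows and columns, and its blocks are bounded by (13). So its norm is $O(\log(1/q))$.

In the third case, (13) and (14) give

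$$\|D_s^aD_t^{-t}\|\lesssim\sum_{j,k}2^{k(a-s-1/2)}2^{-j(t-s-1/2)}\lesssim q^{-(a-s-1/2)},\qquad \|D_t^tD_s^{-a}\|\lesssim q^{-(t-a)}.$$

The square of their product is $\lesssim q^{1-2(t-s)}$.

*Lower bounds.* Let $W$ be admissible in (2), with condition number $\mathcal K$. Rescale it so that $A_t^{-1}\preceq W^{-1}\preceq\mathcal KA_t^{-1}$. Since $W$ commutes with every $S_k^s$,

$$\mathcal K\|D_t^tv\|_X^2\ge(W^{-1}v,v)_X=\sum_k(W^{-1}S_k^sv,S_k^sv)_X\ge\sum_k\|D_t^tS_k^sv\|_X^2.$$

For $w=S_k^sv$, (14) with $a=s$ and Hölder's inequality give

$$2^{ks}\|w\|_X\lesssim\|D_t^sw\|_X\le\|D_t^tw\|_X^{s/t}\|w\|_X^{1-s/t}.$$

Thus $\|D_t^tw\|_X\gtrsim2^{kt}\|w\|_X$. Together with (4), this shows for all $f\in H^t$ that

$$\mathcal K\|f\|_t^2\gtrsim\|D_s^tf\|_X^2=2t\int_0^\infty\Lambda^{2t-1}\|Q_s(\Lambda)f\|_X^2\,d\Lambda. \tag{15}$$

Let $g$ be the function of Lemma 3.3(a) with $\kappa=1$. If $t-s>1/2$, inserting $g$ into (15) and using (10) gives $\mathcal K\gtrsim q^{1-2(t-s)}$. If $t-s<1/2$, the bound $\mathcal K\ge1$ suffices.

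It remains to treat $t=s+1/2$, where $g$ yields only one logarithm. Put $u=\Pi_sg$. Theorems 3.1 and 3.2 show that $\|u^{>R}\|_s^2\asymp1/R$ for $R\ge1$. Set $M=q^{-1/2}$, $\ell=\log M$ and

$$f_i=-\partial_i(1-\Delta)^{-1/2}u^{\le M},\qquad i=1,\dots,d.$$

The $j$-th dyadic piece of $f_i$ has $H^s$ norm $\lesssim2^{-j/2}$ and vanishes for $2^j>M$. Hence

$$\|f_i\|_s\lesssim1,\qquad \|f_i\|_t^2\lesssim\ell,\qquad [f_i]_s\lesssim\ell,\qquad \|f_i\|_{s+1}\lesssim M^{1/2}.$$

Since $\langle\Pi_sf_i,\partial_ig\rangle_s=O(1)$, we obtain

$$\sum_i\beta_{s,e_i}(f_i,g)=\|u^{\le M}\|_{s+1/2}^2+O(1)\ge\int_1^M\big(\|u^{>R}\|_s^2-\|u^{>M}\|_s^2\big)\,dR-C\gtrsim\ell.$$

So for some $i$, Theorem 3.2 applies to the pair $f_i/(C\ell)$, $g/C$ with a fixed $\delta$. It gives

$$\|Q_s(\Lambda)f_i\|_X\gtrsim\ell\,\Lambda^{-t}\qquad(q^{-1/2}\le\Lambda\le c/q).$$

Now (15) yields $\mathcal K\ell\gtrsim\ell^3$, as required. ∎

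The same estimates determine when (1) has a version without any loss in $q$.

**Corollary 4.4.** Let $a>0$, and consider any sequence of sets satisfying Assumption 2.1 with $q\to0$. The inequalities

$$C^{-1}A_t^{a/t}\preceq A_s^{a/s}\preceq CA_t^{a/t}$$

hold with one constant along the sequence if and only if $a<s+1/2$.

*Proof.* Sufficiency is (14). By the Löwner–Heinz inequality, it is enough to disprove the case $a=s+1/2$. For the function $g$ above, (10) gives $\|D_s^ag\|_X^2\gtrsim\log(1/q)$. On the other hand, (8) with $r=t$ gives $\|D_t^ag\|_X\lesssim1$, because $a<t+1/2$. ∎

The range $a\le s$ is in the spirit of discrete interpolation norms [2]. Taking $a=s$ shows that the eigenvectors of the smoother matrix always give a bounded condition number for the rougher one. The obstruction in Theorem 4.3 acts in one direction only.

**Remark 4.5.** The basic, linear and quadratic Matérn kernels of [15] have orders $(d+1)/2$, $(d+3)/2$ and $(d+5)/2$. With the eigenvectors of the basic kernel, the bound $q^{-2}$ for the linear kernel improves to exactly $q^{-1}$. The bound $q^{-4}$ for the quadratic kernel improves to exactly $q^{-3}$. The squared logarithm at the threshold parallels the one in substructuring preconditioners [4].

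Norm-equivalent kernels have uniformly equivalent kernel matrices [15, Section 2.2]. Theorem 4.3 therefore remains true if $\Phi_t$ is replaced by any kernel whose native space is $H^t(\Omega)$ with an equivalent norm. We make no such claim for $\Phi_s$.

## 5 Conclusion and outlook

For quasi-uniform points in a bounded Lipschitz domain, the eigenvectors of a Matérn matrix give a uniformly equivalent model of a smoother Matérn matrix exactly when the orders differ by less than $1/2$. For larger differences than $1/2$, the best choice of eigenvalues improves the estimate of Wenzel and Iske by one power of $q$. The lower bounds hold for every sufficiently dense quasi-uniform set, so no arrangement of such points avoids them.

The precise order of $\theta_{s\to t}$ for $t+1/2=2s$ and $t-s\notin\mathbb N$ is not settled here. Nor do we treat point sets that fail to be quasi-uniform, such as independent random samples.

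## A Proof of Lemma 3.3(b)

We move a source away from the boundary and apply the mean value theorem to the distance between its potential and $Z_t^\perp$.

Place the origin on $\partial\Omega$. By the Lipschitz condition there are a unit vector $e$ and $b\ge2$ such that, for all small $h>0$,

$$B_{h/b}(he)\subset\Omega,\qquad B_{h/b}(-he)\cap\Omega=\emptyset.$$

Fix an integer $k\ge t$ and a nonzero, nonnegative $\psi\in C_c^\infty(B_1(0))$. Write $\mathcal T_y\varphi=\kappa^{d/2}\varphi(\kappa(\cdot-y))$ and set

$$f_y=\kappa^{2s}\,\Phi_s*\mathcal T_y(-\Delta)^k\psi,\qquad G(y)=\kappa^{-t}\|f_y-\Pi_tf_y\|_t.$$

The function $m_\kappa(\xi)=(\kappa^{-2}+|\xi|^2)^{1/2}$ lies between $|\xi|$ and $\langle\xi\rangle$. Therefore

$$\|f_y\|_a=\kappa^a\big\|m_\kappa^{a-2s}|\xi|^{2k}\hat\psi\big\|_{L_2}\lesssim\kappa^a\qquad(a\ge0).$$

Since $\|f_y\|_t$ does not depend on $y$, differentiating $G^2$ in $y$ gives

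$$\partial_e(G^2)(y)=\kappa^{-2t}\beta_{t,e}(f_y,f_y). \tag{16}$$

*Near the boundary.* Let $y_1=be/\kappa$ and $\zeta=\psi(\cdot+2be)$. For large $\kappa$ we have $\mathcal T_{y_1}\zeta\in Z_t$, and this function has $H^t$ norm at most $\kappa^t\|\zeta\|_t$. Testing $f_{y_1}$ against it gives

$$\|\zeta\|_t\,G(y_1)\ge\Big|\int m_\kappa^{2t-2s}|\xi|^{2k}\hat\psi\,\overline{\hat\zeta}\,d\xi\Big|\longrightarrow\big|\langle(-\Delta)^\lambda\psi,\zeta\rangle_0\big|\qquad(\kappa\to\infty),$$

where $\lambda=k+t-s$. Outside the support of $\psi$, the Riesz kernel formula reads

$$(-\Delta)^\lambda\psi=\frac{4^\lambda\,\Gamma(d/2+\lambda)}{\pi^{d/2}\,\Gamma(-\lambda)}\;|\cdot|^{-d-2\lambda}*\psi.$$

The constant is nonzero because $\lambda\notin\mathbb N$. The functions $\psi$ and $\zeta$ are nonnegative and have disjoint supports, so the limit is positive. Hence $G(y_1)\ge2c_1>0$ for large $\kappa$.

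*Farther from the boundary.* Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\|(-\Delta)^{t-s}\psi-\chi\|_{2k-t}<c_1$. Choose $T\ge2$ with $\operatorname{supp}\chi\subset B_T(0)$, and put $y_2=Ty_1$.

For large $\kappa$, the function $\mathcal T_{y_2}\chi$ is supported in $\Omega$. Hence $\kappa^{2t}\Phi_t*\mathcal T_{y_2}(-\Delta)^k\chi$ lies in $Z_t^\perp$. Comparing $f_{y_2}$ with it gives

$$G(y_2)\le\big\|m_\kappa^{-t}|\xi|^{2k}\big(m_\kappa^{2t-2s}\hat\psi-\hat\chi\big)\big\|_{L_2}.$$

By dominated convergence, the right side is below $c_1$ for large $\kappa$.

The segment from $y_1$ to $y_2$ has length $O(1/\kappa)$. By (16), it contains a point $y$ with $|\beta_{t,e}(f_y,f_y)|\gtrsim\kappa^{2t+1}$. The source of $f_y$ is supported in $B_{1/\kappa}(y)\subset\Omega$. ∎

## B The lower bound in Theorem 4.1(iii)

Given $M\le\Lambda$ with $M$ large, we construct $X$ with $\|P_s(M)Q_t(\Lambda)\|\gtrsim(M/\Lambda)^{2s}$. The points form an uneven periodic pattern, on which $A_s$ maps an oscillating vector to one with a slowly varying component.

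*The pattern.* Assume $0\in\Omega$. Let $Y=\{0,\pm e_1/4\}+\mathbb Z^d$, and let $a:Y\to\mathbb R$ equal $2$ on $\mathbb Z^d$ and $-1$ elsewhere. The periodic measures $\sum_Ya(y)\delta_y$ and $\sum_Y\delta_y$ have Fourier coefficients

$$a_k=2-2\cos(\pi k_1/2),\qquad b_k=1+2\cos(\pi k_1/2).$$

Thus $a_0=0$ and $a_kb_k=2\cos(\pi k_1/2)-2\cos(\pi k_1)$. The heat kernel $\vartheta_u$ of $\mathbb R/\mathbb Z$ is strictly decreasing on $[0,1/2]$, so

$$\sum_{k\ne0}\frac{a_kb_k}{|2\pi k|^{2s}}=\frac2{\Gamma(s)}\int_0^\infty u^{s-1}\big(\vartheta_u(\tfrac14)-\vartheta_u(\tfrac12)\big)\vartheta_u(0)^{d-1}\,du>0. \tag{17}$$

Fix an integer $p\ge2t$ and functions $\psi,\psi_0\in C_c^\infty(\mathbb R^d)$ with $\hat\psi=(1-e^{i\xi_1})^p\hat\psi_0$ and $\|\psi\|_0=1$. For large $\kappa$ and a large integer $T$, set

$$\varepsilon=\frac1{\kappa T},\qquad X=\Omega\cap\varepsilon Y,\qquad \nu=\kappa^{d/2}\psi(\kappa\,\cdot),\qquad w(x)=a(x/\varepsilon)\nu(x).$$

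Then $q=\varepsilon/4$, and the interior cone condition bounds the fill distance by $C_\Omega\varepsilon$. Moreover, $\operatorname{supp}\nu\subset\Omega$ and $\|w\|_X\le2\|\nu\|_X\lesssim1$.

*Kernel forms.* For $d/2<r\le2t$, Poisson summation gives

$$(N\varepsilon^d)^2\varepsilon^{-2r}(A_rw,\nu)_X=\int V(\xi)\Big(\sum_ka_k\hat\psi_0(\xi-2\pi Tk)\Big)\overline{\Big(\sum_lb_l\hat\psi_0(\xi-2\pi Tl)\Big)}\,d\xi,$$

where

$$V(\xi)=(\varepsilon^2+|\xi/T|^2)^{-r}\,|1-e^{i\xi_1}|^{2p}\lesssim T^{2r}\langle\xi\rangle^{-2r}.$$

On the cube $2\pi Tk+[-\pi T,\pi T]^d$, each sum equals its $k$-th term up to a uniform error smaller than any power of $1/T$. Since $\int V\lesssim T^{2r}$, these errors are negligible. The main terms are

$$\sum_{k\ne0}a_kb_k\int_{[-\pi T,\pi T]^d}\big(\varepsilon^2+|2\pi k+\eta/T|^2\big)^{-r}|\hat\psi(\eta)|^2\,d\eta.$$

The weight is at most $|\pi k|^{-2r}$. So this expression tends to $\sum_{k\ne0}a_kb_k|2\pi k|^{-2r}$ as $T\to\infty$, uniformly in $\kappa$.

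The same computation with $a_k$ in place of $b_k$ gives $(A_rw,w)_X\lesssim\varepsilon^{2r}$. By (17) and Lemma 2.2(a), for large $T$,

$$(A_sw,\nu)_X\gtrsim\varepsilon^{2s},\qquad \|A_sw\|_X\lesssim\varepsilon^{2s},\qquad \|A_tw\|_X\lesssim\varepsilon^{2t}. \tag{18}$$

*Spectral localization.* Let $K\ge1$. By (4), $\|Q_s(K\kappa)\nu\|_X\lesssim K^{-s}$. For a unit vector $v\in\operatorname{ran}P_s(\kappa/K)$, the Sobolev inequality and Lemma 2.2(b) give

$$\max_i|v_i|\lesssim\|L_sv\|_0^{1-d/(2s)}\|L_sv\|_s^{d/(2s)}\lesssim(\kappa/K)^{d/2}.$$

Since $N^{-1}\sum_i|\nu(x_i)|\lesssim\kappa^{-d/2}$, it follows that $\|P_s(\kappa/K)\nu\|_X\lesssim K^{-d/2}$.

Fix $K$ large and choose $\kappa=M/K$. By the first two bounds in (18), the component of $A_sw$ in the spectral interval $(\kappa/K,K\kappa]$ of $D_s$ has norm $\gtrsim\varepsilon^{2s}$. Hence

$$\|P_s(M)w\|_X\gtrsim(M\varepsilon)^{2s}. \tag{19}$$

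The last bound in (18) gives $\|P_t(R)w\|_X\lesssim(R\varepsilon)^{2t}$ for all $R>0$. Together with the upper bound $\Theta_{s\to t}(M,R)\lesssim(M/R)^{2s}$ proved in Section 4.1, this yields

$$\|P_s(M)P_t(\Lambda)w\|_X\lesssim\sum_{j\ge0}\Big(\frac{2^jM}\Lambda\Big)^{2s}(2^{-j}\Lambda\varepsilon)^{2t}\lesssim(M\varepsilon)^{2s}(\Lambda\varepsilon)^{2(t-s)}. \tag{20}$$

Finally take $T=\lceil K'\Lambda/\kappa\rceil$ with a large fixed $K'$. Then $1/(2K')\le\Lambda\varepsilon\le1/K'$, and the bound in (20) is at most half of that in (19). Therefore $\|P_s(M)Q_t(\Lambda)w\|_X\gtrsim(M/\Lambda)^{2s}$, which proves the claim. ∎
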